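# Sharp uniform convergence rates of penalized splines with a general banded penalty

Claude

*Autonomous unpublished manuscript*

**Abstract:** The unified theory of penalized splines in [13] allows any banded penalty of order $q$ that satisfies four assumptions. It conjectures that, with many knots, the $L_\infty$ shrinkage bias is $O(\lambda^{1/2})$, where $\lambda$ is the smoothing parameter. For equally spaced knots and a well-conditioned Gram matrix, we find the exact worst-case order of this bias under those assumptions. In that generality the conjecture is false for every $q$. It remains false for $q\ge2$ when polynomials of degree below $q$ are unpenalized, and we give a sharp condition that restores it. For Gaussian errors we also find the exact uniform rate that the assumptions guarantee. As knots are added, it deteriorates from the minimax rate $(\log n/n)^{q/(2q+1)}$ to $(\log n/n)^{(2q-1)/(4q)}$. The lower bound holds for a polynomial regression function and every data-driven choice of $\lambda\in(0,1]$.

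**MSC 2020 subject classifications:** 62G08, 62G20.

**Keywords and phrases:** Banded matrices, $L_\infty$ convergence, lower bounds, penalized splines, shrinkage bias.

## 1. Introduction

A familiar principle of penalized spline smoothing is that the number of knots is immaterial once it is large enough. For the $L_2$ risk of O-splines this was established in [2], and it was extended to likelihood models in [8]. The paper [13] proves the principle for a *unified estimator*. Its penalty is any banded matrix with prescribed eigenvalue decay, prescribed size on smooth functions and, for uniform results, a prescribed order for the diagonal of the inverse normal matrix. O-splines, P-splines and T-splines are special cases. The unified estimator has since been used for derivative estimation [1].

For the $L_\infty$ risk the unified theory is incomplete. With $K$ basis functions, Theorem 6.1 of [13] bounds the shrinkage bias by a multiple of
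$$\min\{\lambda K^q(1+\lambda K^{2q})^{3/2},\ (\lambda K)^{1/2}\}.\tag{1.1}$$
This gives the minimax rate [11] for $q$ times differentiable functions only when $K$ is of order $(n/\log n)^{1/(2q+1)}$. Remark 6.7 of [13] conjectures that (1.1) can be replaced by $\lambda^{1/2}$ when $\lambda K^{2q}\to\infty$.

The sharper results that we know of concern particular penalties. Equivalent kernels are derived in [10, 12], and the closest work, [14], obtains the minimax uniform rate for the commonly used penalized splines. We know of no lower bound showing what the unified assumptions can deliver.

We show that the exponent $3/2$ in (1.1) can be lowered to $(q-1)/(4q)$, and that $K$ in the second term can be replaced by the inverse of the effective bandwidth $h_e$. No further improvement is possible. Table 1 also gives the exact order for two smaller classes.

**Table 1.** *Worst-case order of the $L_\infty$ shrinkage bias divided by $\lambda^{1/2}$, when $\lambda K^{2q}\ge1$. Here $\ell\asymp K\lambda^{1/(2q)}$ is the number of knots per bandwidth. The conjectured order is 1, and (1.1) gives the upper bound $\min(\ell^{4q},K^{1/2})$.*

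| Penalties | Exact order (Thms 4.1, 4.2) |
|---|---|
| All that satisfy the assumptions of [13] | $\{\min(\ell^{3q},K)/\ell\}^{1/2}$ |
| Those that also vanish on polynomials of degree $<q$ | $\{\min(\ell^{q},K)/\ell\}^{1/2}$ |
| Those that are also at least $\kappa^{-2}$ times the difference penalty | $\max\{1,\min(\kappa,\ell^{q},K)/\ell\}^{1/2}$ |

The three classical penalties belong to the last row with $\kappa=O(1)$, so the conjecture is true for them. Our counterexamples are built for the purpose, but they have a simple form. For $q=2$ they have seven diagonals, like the penalty of cubic O-splines. They attain the optimal $L_2$ rate for twice differentiable functions. Yet their best uniform rate at $f(x)=x^2/2$ can be $(\log n/n)^{3/8}$ instead of $(\log n/n)^{2/5}$.

The construction rests on two observations.

- A banded penalty can be small both on smooth coefficient sequences and on alternating ones. An alternating sequence can transmit a signal over many bandwidths without changing the order of the eigenvalues or of the local variance.
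- A small coupling between the two kinds of sequences can gather the shrinkage from a long interval and release it within one bandwidth.

Section 2 defines the estimator and the classes of penalties, and Section 3 gives their properties. Section 4 treats the bias and Section 5 the risk. Proofs are in Section 6, with technical lemmas in Appendix A.

For vectors, $\|\cdot\|_s$ and $\|\cdot\|_{\max}$ are the $\ell_s$ and maximum norms, $\|\theta\|_A^2=\theta^TA\theta$, and products are entrywise. For matrices, $\|\cdot\|_\infty$ is the largest absolute row sum and $\lambda_k(\cdot)$ is the $k$th smallest eigenvalue. For functions, $\|\cdot\|$ is the supremum norm on $[0,1]$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $K$, $\lambda$ or $\kappa$.

## 2. Penalized splines

### 2.1. The unified estimator

Let $y_i=f(x_i)+e_i$, $1\le i\le n$, with fixed $x_i\in[0,1]$ and centered errors. Fix integers $1\le q\le m$. Let $N(x)\in\mathbb R^K$ be the vector of B-splines of order $m$ on the knots $jh$, $j\in\mathbb Z$, restricted to $[0,1]$, where $h=1/(K-m+1)$. We take $K$ larger than a suitable constant throughout. Local linear independence of B-splines [5] gives
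$$\|N^T(\cdot)\theta\|\asymp\|\theta\|_{\max},\qquad \|N^T(\cdot)\theta\|_{L_s}\asymp h^{1/s}\|\theta\|_s.$$

With $N$ the $n\times K$ design matrix and $Y=(y_i)$, the unified estimator is
$$\hat f_\lambda(x)=N^T(x)\hat\theta,\qquad \hat\theta=(N^TN/n+\lambda P)^{-1}N^TY/n,\qquad 0<\lambda\le1.$$
We use the normalization
$$\Gamma=\frac{N^TN}{nh},\qquad A=h^{2q-1}P,\qquad \eta=\lambda h^{-2q},\qquad R=(\Gamma+\eta A)^{-1}.$$
Let $h_e=\max(h,\lambda^{1/(2q)})$ and $\ell=h_e/h=\max(1,\eta^{1/(2q)})\le K$.

Write $\Delta_j$ for the $j$th forward difference operator and $D=\Delta_q^T\Delta_q$. By Proposition 4.1 of [13], for every fixed $q$,
$$\{(k-q)/K\}^{2q}\lesssim\lambda_k(D)\lesssim(k/K)^{2q},\qquad q<k\le K.\tag{2.1}$$

### 2.2. Assumptions

**Assumption 1.** *$C_G^{-1}I\le\Gamma\le C_GI$ for a constant $C_G$.*

This is our only condition on the design, and it is in force throughout. It follows from the design conditions of [13]; see Lemma A.1 and Remark 5.6 there. It holds, for example, if $x_i=i/n$ and $K=o(n)$.

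**Assumption 2.** *$A$ is symmetric and positive semi-definite, $A_{jk}=0$ for $|j-k|>C_*$, $\lambda_q(A)=0$, and*
$$C_*^{-1}\{(k-q)/K\}^{2q}\le\lambda_k(A)\le C_*(k/K)^{2q},\qquad q<k\le K.$$

**Assumption 3.** *If $\|\Delta_j\beta\|_{\max}\le h^j$ for $0\le j\le q$, then $\|\beta\|_A^2\le C_*h^{2q-1}$ and $\|A\beta\|_{\max}\le C_*h^q$.*

**Assumption 4.** *$C_*^{-1}\le\ell\,(R^j)_{kk}\le C_*$ for $j=1,2$, all $k$ and all $\lambda\in(0,1]$.*

These correspond, in turn, to Assumption 3, Assumptions 4 and 8, and Assumption 7 of [13]. We require them for all smooth $\beta$ and all $\lambda$, which strengthens the counterexamples. The upper bounds use them only for the $\beta$ and $\lambda$ at hand.

Let $\mathcal A$ be the class of matrices satisfying Assumptions 2–4. For $1\le\kappa\le\infty$, let
$$\mathcal P_\kappa=\{A\in\mathcal A:\ \ker A=\ker D,\ A\ge\kappa^{-2}D\}.$$
The constant $C_*$ is fixed. In the lower bounds it is taken to exceed a value depending only on $q$, $m$ and $C_G$.

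### 2.3. The shrinkage bias

For $q\le p\le m$, let $\mathcal F_p=\{f\in\mathcal C^p[0,1]:\max_{j\le p}\|f^{(j)}\|\le1\}$. For $f\in\mathcal F_p$, choose a spline $s_f=N^T(\cdot)\beta$ with
$$\|f-s_f\|\lesssim h^p,\qquad\|\Delta_j\beta\|_{\max}\lesssim h^j\quad(0\le j\le q).$$
A translation-invariant quasi-interpolant [5] of an extension of $f$ has these properties. For $f=1$ it gives $\beta=\mathbf 1$, and for $f=x^q/q!$ it gives $\Delta_q\beta=h^q\mathbf 1$. We use these choices in the examples.

The shrinkage bias is
$$b_\lambda(x)=-N^T(x)\,\eta RA\beta .$$
We have $\mathbb E\hat\theta-\beta=-\eta RA\beta+RN^T(f-s_f)/(nh)$, where $f-s_f$ is evaluated at the design points. Since $N$ is nonnegative and $N^T\mathbf 1/(nh)=\Gamma\mathbf 1$ has bounded entries,
$$\|\mathbb E\hat f_\lambda-f-b_\lambda\|\lesssim(1+\|R\|_\infty)\|f-s_f\|.\tag{2.2}$$

## 3. Properties of the penalty

The first two propositions control the rows of $R$.

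**Proposition 3.1.** *If $A\in\mathcal A$, then $\|R\|_\infty\lesssim\{\min(\ell^q,K)/\ell\}^{1/2}$.*

**Remark 3.1.** In particular, $\|R\|_\infty\lesssim(1+\eta)^{(q-1)/(4q)}$. Lemma A.4 of [13], which is based on [6] and does not use the diagonal of $R$, has the exponent $3/2$.

Define
$$\Theta_\kappa=\max\{1,\min(\kappa,\ell^q,K)/\ell\}^{1/2}.$$

**Proposition 3.2.** *If $A\in\mathcal P_\kappa$, then $\|R\|_\infty\lesssim\Theta_\kappa$ and, for all $\theta$,*
$$\|\eta RA\theta\|_{\max}\lesssim\min(\eta,\eta^{1/2})\,\Theta_\kappa\,\|\Delta_q\theta\|_{\max}.$$

We next introduce the penalties used in the lower bounds. Given $\mu\in\mathbb R^{K-q-1}$, associate with $\theta\in\mathbb R^K$ the vectors
$$z=\Delta_q\theta,\qquad w_k=z_k+z_{k+1},\qquad v_k=(-1)^kz_k,\qquad r_k=w_k-\mu_kv_k.$$
We write $z(\theta)$, $w(\theta)$ and so on when needed. Define $A$ by
$$\theta^TA\theta=\sum_k\{z_k+z_{k+1}-(-1)^k\mu_kz_k\}^2+\kappa^{-2}\sum_kz_k^2.\tag{3.1}$$
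Then $A_{jk}=0$ for $|j-k|>q+1$.

**Proposition 3.3.** *Let $1\le\kappa\le K$ and $\|\mu\|_2^2\le C_0/\kappa$. Then the matrix (3.1) belongs to $\mathcal P_\kappa$, for a value of $C_*$ depending only on $q$, $m$, $C_G$ and $C_0$. If $T$ is diagonal with entries in $[1/2,2]$, then $TAT$ satisfies Assumptions 2 and 4 with such a constant.*

**Remark 3.2.** The proof also shows that every banded $A$ with $D\lesssim A\lesssim D$ belongs to $\mathcal P_\kappa$ with $\kappa=O(1)$. In our basis the P-spline and T-spline penalties are multiples of $D$, the latter with $q=m$. The O-spline penalty is $\Delta_q^TW\Delta_q$ with $W\asymp I$ a normalized Gram matrix. So all three are of this kind.

## 4. $L_\infty$ rate of the shrinkage bias

Define
$$B(\lambda)=\min\Big\{\lambda K^q(1+\lambda K^{2q})^{\frac{q-1}{4q}},\ (\lambda/h_e)^{1/2}\Big\},\qquad B_\kappa(\lambda)=\min(\lambda K^q,\lambda^{1/2})\,\Theta_\kappa .$$
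For $\eta\ge1$,
$$B(\lambda)\asymp h^q\ell^{q-1/2}\min(\ell^{3q},K)^{1/2},\qquad B_\kappa(\lambda)\asymp h^q\ell^q\,\Theta_\kappa.\tag{4.1}$$

**Theorem 4.1** (Upper bounds)**.** *Suppose that Assumption 1 holds and $f\in\mathcal F_p$ with $q\le p\le m$. If $A\in\mathcal A$, then*
$$\|b_\lambda\|\lesssim B(\lambda),\qquad\|\mathbb E\hat f_\lambda-f\|\lesssim K^{-p}+B(\lambda).$$
*If $A\in\mathcal P_\kappa$, both bounds hold with $B_\kappa$ in place of $B$.*

**Theorem 4.2** (Lower bounds)**.** *Suppose that Assumption 1 holds. Let $\lambda_0\in(0,1]$ and $\kappa\in[1,\infty]$.*

*(a) There is $A\in\mathcal P_\kappa$ such that, for $f(x)=x^q/q!$,*
$$\inf_{\lambda_0\le\lambda\le1}\|b_\lambda\|\gtrsim B_\kappa(\lambda_0).$$

*(b) There are $A\in\mathcal A$ and $f\in\{1,x^q/q!\}$ such that*
$$\inf_{\lambda_0\le\lambda\le1}\|b_\lambda\|\gtrsim B(\lambda_0).$$

*In both cases $A_{jk}=0$ for $|j-k|>q+1$. The matrix may depend on $K$, $\lambda_0$ and $\kappa$, but not on $\lambda$. If $\lambda_0K^{2q}$ exceeds a suitable constant, the same bounds hold for $\|\mathbb E\hat f_\lambda-f\|$.*

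**Remark 4.1.** Let $\lambda\to0$ and $\lambda K^{2q}\to\infty$, as in the conjecture. Then $\ell\to\infty$ and $K/\ell\to\infty$. The bound $O(\lambda^{1/2})$ therefore fails over $\mathcal A$ along every such sequence, for every $q$. It holds uniformly over $\mathcal P_\kappa$ if and only if $q=1$ or $\kappa=O(K\lambda^{1/(2q)})$.

**Remark 4.2.** The last condition is the one to add to the unified theory when $q\ge2$. The penalty need not be equivalent to the difference penalty. Their relative condition number may grow as fast as the square of the number of knots per bandwidth, and no faster growth is sufficient.

## 5. Convergence rate of the estimator

In this section the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$ fixed. Let $K_*=(n/\log n)^{1/(2q+1)}$, so that $K_*^{-q}$ is the minimax $L_\infty$ rate over $\mathcal F_q$. Let $\mathcal C$ be either $\mathcal A$ or $\mathcal P_\infty$, and put
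$$\rho_n=K_*^{-q}\min\big\{(K/K_*)^\alpha,\ K_*^{1/(4q)}\big\},\qquad
\alpha=\begin{cases}(3q-1)/(10q),&\mathcal C=\mathcal A,\\ (q-1)/(6q),&\mathcal C=\mathcal P_\infty.\end{cases}$$

**Theorem 5.1** ($L_\infty$ convergence)**.** *Suppose that Assumption 1 holds, the errors are Gaussian and $K_*\le K\le n$.*

*(a) There is $\lambda$ such that $\mathbb E\|\hat f_\lambda-f\|\lesssim\rho_n$ for all $A\in\mathcal C$ and $f\in\mathcal F_q$.*

*(b) There are $c>0$ and, for each large $n$, a matrix $A\in\mathcal C$ and a function $f\in\{1,x^q/q!\}$ such that*
$$\mathbb P\Big\{\inf_{0<\lambda\le1}\|\hat f_\lambda-f\|\ge c\rho_n\Big\}\to1.$$
*For $\mathcal C=\mathcal P_\infty$ the function is $x^q/q!$.*

**Remark 5.1.** Among $K\ge K_*$, the assumptions of [13] guarantee the minimax uniform rate if and only if $K=O(K_*)$. The restriction on $K$ in Remark 6.6 of [13] thus cannot be relaxed. The same is true over $\mathcal P_\infty$ when $q\ge2$. For $q=2$, the rate over $\mathcal P_\infty$ is
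$$\min\{K^{1/12}(\log n/n)^{5/12},\ (\log n/n)^{3/8}\}.$$

**Remark 5.2.** The infimum in (b) is inside the probability. The bound therefore covers cross-validation, restricted maximum likelihood and an oracle that knows $f$.

Every penalty in $\mathcal A$ attains the optimal $L_2$ rate over $\mathcal F_q$, by Theorem 5.1 of [13]. The next result shows that, for $q\ge2$, this guarantee extends to no $L_s$ norm with $s>2$.

**Theorem 5.2** ($L_s$ convergence)**.** *Suppose that Assumption 1 holds, the errors are Gaussian, $q\ge2$ and $n^{1/(2q-2)}\le K\le n$. Fix $2<s<\infty$ and let $q_s=q-\frac12+\frac1s$. Then*
$$\sup_{A\in\mathcal C}\ \inf_{0<\lambda\le1}\ \sup_{f\in\mathcal F_q}\mathbb E\|\hat f_\lambda-f\|_{L_s}\asymp n^{-q_s/(2q_s+1)}.$$

## 6. Proofs

### 6.1. Proofs for Section 3

Let $g$ be the $k$th column of $R$. Then
$$\|g\|_\Gamma^2+\eta\|g\|_A^2=g_k=R_{kk}.\tag{6.1}$$
The first two proofs use exponential weights in the manner of Combes and Thomas [3].

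*Proof of Proposition 3.1.* Let $\omega_j=\exp(\gamma|j-k|/\ell^q)$ with $0<\gamma\le1$. The entries of $\Gamma+\eta A$ are $O(\ell^{2q})$, and $(\omega^2g)^T(\Gamma+\eta A)g=g_k$. By Lemma A.2,
$$C_G^{-1}\|\omega g\|_2^2\le(\omega g)^T(\Gamma+\eta A)(\omega g)\le g_k+C\gamma^2\|\omega g\|_2^2.$$
For a small constant $\gamma$, Assumption 4 gives $\|\omega g\|_2^2\lesssim1/\ell$. Since $\sum_{j=1}^K\omega_j^{-2}\lesssim\min(\ell^q,K)$, the Cauchy–Schwarz inequality gives the required bound on $\|g\|_1$. □

*Proof of Proposition 3.2.* Write $A=\Delta_q^TW\Delta_q$ as in Lemma A.3. If $\ell$ is bounded, both claims follow from Proposition 3.1. So let $\ell$ be large, in which case $\eta=\ell^{2q}$.

Put $L=\max\{\ell,\min(\kappa,\ell^q)\}$. Fix a smooth $\phi\ge0$ that vanishes on $[-3,3]$ and equals $|x|$ for $|x|\ge4$. For small $\gamma>0$ let $\omega_j=\exp[\gamma\phi\{(j-k)/L\}]$, and define
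$$z=\Delta_qg,\qquad\xi=\eta Wz,\qquad E=\|\omega g\|_2^2+\eta\|\omega z\|_W^2.$$
We have $\|\omega z\|_2\lesssim\|\omega g\|_2$ and $W\ge\kappa^{-2}I$. Hence $\|\omega z\|_2\lesssim L(E/\eta)^{1/2}$. Lemma A.2 then gives
$$(\omega^2g)^T\Gamma g+\eta(\omega^2z)^TWz\ge(c-C\gamma^2)E,\qquad\|\omega\xi\|_2\lesssim(\eta E)^{1/2}.\tag{6.2}$$

The vector $\Gamma g+\Delta_q^T\xi$ is the $k$th unit vector. Multiplying it by $\omega^2g$ yields
$$g_k=(\omega^2g)^T\Gamma g+\eta(\omega^2z)^TWz+g^T\zeta,\qquad\zeta=\omega^2\Delta_q^T\xi-\Delta_q^T(\omega^2\xi).$$
Extend $\xi$ by zero to $\mathbb Z$. Then $\Delta_q^T=(-\nabla)^q$, where $\nabla$ is the backward difference. By the Leibniz rule, $\zeta_j=0$ for $|j-k|\le2L$, and elsewhere
$$|\zeta_j|\lesssim\gamma\,\omega_j^2\sum_{i=1}^q\ell^{-i}\,|(\nabla^{q-i}\xi)_{j-i}|.$$

Cover the sets $\{j-q,\dots,j\}$ with $|j-k|>2L$ by intervals of length of order $\ell$. Choose the intervals to have bounded overlap and to avoid $k$, with each set contained in one of them. On each interval $\omega$ is constant up to a bounded factor, and $|\nabla^q\xi|=|\Gamma g|$. Applying (A.1) to $\xi$ on each interval and summing squares gives
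$$\|\zeta/\omega\|_2\lesssim\gamma\big(\ell^{-q}\|\omega\xi\|_2+\|\omega g\|_2\big)\lesssim\gamma E^{1/2}.$$

Thus $|g^T\zeta|\lesssim\gamma E$. For a small constant $\gamma$ we obtain $E\lesssim g_k\lesssim1/\ell$. By (6.2) and the Cauchy–Schwarz inequality,
$$\|g\|_1+\eta^{-1/2}\|\xi\|_1\lesssim\{\min(L,K)/\ell\}^{1/2}=\Theta_\kappa.$$
Both claims follow, because $(\eta RA\theta)_k=\xi^T\Delta_q\theta$. □

*Proof of Proposition 3.3.* The entries of $\mu$ are bounded, so $\kappa^{-2}D\le A\lesssim D$. This identifies the null space. It also gives the upper eigenvalue bounds, by (2.1), and Assumption 3, by Lemma A.3.

We first show that
$$\|w\|_2\lesssim\|\theta\|_A.\tag{6.3}$$
Let $\|\theta\|_A\le1$, so that $\|r\|_2\le1$ and $\|v\|_2\le\kappa$. Since $|v_{k+1}-v_k|=|w_k|$, (A.2) gives $\|v\|_{\max}^2\le2\kappa+2\kappa\|w\|_2$. Therefore
$$\|w\|_2^2\le2+2\|\mu\|_2^2\|v\|_{\max}^2\le2+4C_0+4C_0\|w\|_2,$$
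which proves (6.3).

Let $u_k=\theta_k+\theta_{k+1}$, so that $\Delta_qu=w$. The numbers $u_k,\dots,u_{k+q-1},z_k$ determine $\theta_k,\dots,\theta_{k+q}$, because a nonzero alternating sequence has a nonzero $q$th difference. Hence
$$\|\theta\|_2\lesssim\|u\|_2+\|v\|_2,\qquad\|\theta\|_{\max}\lesssim\|u\|_{\max}+\|v\|_{\max}.\tag{6.4}$$

*Eigenvalues.* Let $j\ge0$ with $q+2j+1\le K$. Require $u$ to be orthogonal to the first $q+j$ eigenvectors of the $q$th order difference penalty of its dimension. Require $v$ to be orthogonal to the first $j$ eigenvectors of the first order one. These are $q+2j$ linear conditions on $\theta$.

By (2.1), $\|u\|_2\lesssim\{K/(j+1)\}^q\|w\|_2$, and $\|v\|_2\lesssim(K/j)\|w\|_2$ if $j\ge1$. If $j=0$, we use $\|v\|_2\le K\|\theta\|_A$. Now (6.3), (6.4) and the Courant–Fischer theorem give $\lambda_{q+2j+1}(A)\gtrsim\{(j+1)/K\}^{2q}$. The remaining indices follow by monotonicity.

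*Diagonal of $R$.* Apply (A.2) on windows of length about $a$, to $u$ with order $q$ and to $v$ with order 1. With (6.3) and (6.4) this gives
$$a\|\theta\|_{\max}^2\lesssim\|\theta\|_2^2+a^{2q}\|\theta\|_A^2,\qquad0<a\le K,\tag{6.5}$$
the case of bounded $a$ being trivial. Recall that
$$R_{kk}=\max_{\theta\ne0}\frac{\theta_k^2}{\|\theta\|_\Gamma^2+\eta\|\theta\|_A^2}.$$
So (6.5) and Assumption 1 give $R_{kk}\lesssim1/\ell$. Testing with a smooth bump of width $\ell$ centered at $k$, and using $A\lesssim D$, gives $R_{kk}\gtrsim1/\ell$.

*Diagonal of $R^2$.* By (6.1), $(R^2)_{kk}=\|g\|_2^2\lesssim1/\ell$. If $\eta\le1$, then $\|g\|_2\ge g_k\gtrsim1$. If $\eta>1$, take $a=t\ell$ in (6.5) to get
$$t\ell g_k^2\lesssim\|g\|_2^2+t^{2q}g_k.$$
Since $g_k\asymp1/\ell$, a small constant $t$ gives $\|g\|_2^2\gtrsim1/\ell$.

Finally, replacing $A$ by $TAT$ changes each eigenvalue by a factor of at most 4 and preserves (6.5). The last two steps apply with the test bump multiplied by $T^{-1}$. □

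### 6.2. Proofs for Section 4

*Proof of Theorem 4.1.* The $k$th coefficient of $b_\lambda$ is $-\eta g^TA\beta$. By Proposition 3.1 and Assumption 3, it is $O(\eta h^q\ell^{(q-1)/2})$. By (6.1) and Assumptions 3 and 4, its absolute value is also at most
$$\eta\|g\|_A\|\beta\|_A\lesssim(\eta/\ell)^{1/2}h^{q-1/2}=(\lambda/h_e)^{1/2}.$$
This second estimate is the usual embedding argument for kernel ridge regression; compare [7]. Together the two estimates give $\|b_\lambda\|\lesssim B(\lambda)$. For $A\in\mathcal P_\kappa$, Proposition 3.2 gives $\|b_\lambda\|\lesssim B_\kappa(\lambda)$.

By the same propositions, the right side of (2.2) is $O(h^p)$ if $\eta\le1$. If $\eta>1$, it is $O\{B(\lambda)\}$ or $O\{B_\kappa(\lambda)\}$ respectively, by (4.1). □

Theorem 4.2 is proved through three lemmas. In the first two, $f=x^q/q!$ and $b=h^{-q}\beta$, so that $\Delta_qb=\mathbf 1$. Put $d=-\eta RAb$, so that $b_\lambda=h^qN^T(\cdot)d$. Since $(A+\Gamma/\eta)d=-Ab$,
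$$F:=-d^TAb=\max_{\theta\ne0}\frac{(\theta^TAb)^2}{\|\theta\|_A^2+\eta^{-1}\|\theta\|_\Gamma^2}\ \ge\ \|d\|_A^2.\tag{6.6}$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$.

The first lemma is the known boundary bias [9, 12], in the form needed here.

**Lemma 6.1.** *If $A=D$, then $\|d\|_{\max}\gtrsim\min(\eta,\eta^{1/2})$.*

*Proof.* Since $(\Gamma+\eta D)d=-\eta Db$ and $|(Db)_1|=1$, we have $\|d\|_{\max}\gtrsim\eta/(1+\eta)$. This suffices when $\ell$ is bounded.

For large $\ell$, take $\theta_k=k^{q-1}\chi(k/\ell)$ in (6.6). Then $\theta^TDb=-(q-1)!$ and the denominator is $O(1/\ell)$, so $F\gtrsim\ell$. By Lemma A.4,
$$F=\Big|\sum_k(\Delta_qd)_k\Big|\lesssim a^{1-q}\|d\|_{\max}+(aF)^{1/2}.$$
Taking $a$ to be a small constant multiple of $\ell$ gives $\|d\|_{\max}\gtrsim\ell^q$. □

The other two lemmas use a long alternating vector $\varphi$ and a short smooth bump $\psi$. Let $a\le\kappa\le K$ with $a$ large, let $0<\delta\le1$, and put $k_0=\lfloor K/2\rfloor$. Define
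$$\varphi_k=(-2)^{-q}(-1)^k\chi\Big(\frac{k-k_0}{\kappa}\Big),\qquad\psi_k=\Psi\,\chi\Big(\frac{4(k-k_0)}{a}\Big),\qquad\Phi=\varphi+\psi.$$
Choose $\Psi>0$ so that $\varepsilon=w(\psi)$ has $\|\varepsilon\|_2^2=1/(\delta\kappa)$. A Riemann sum approximation and the mean value theorem give
$$\Psi\asymp(\delta\kappa)^{-1/2}a^{q-1/2},\qquad\|\Delta_j\psi\|_{\max}\lesssim\Psi a^{-j}\ \ (j\le2q),\qquad\|z(\psi)\|_2\lesssim(\delta\kappa)^{-1/2}.\tag{6.7}$$

The vector $\varepsilon$ is supported in $|k-k_0|\le a/10$. For $|k-k_0|\le\kappa/10$ we have $v_k(\varphi)=1$ and $w_k(\varphi)=0$. Adding neighboring entries of an alternating sequence takes a difference of its envelope. Hence, for all $k$,
$$|z_k(\varphi)|\lesssim1,\qquad|w_k(\varphi)|\lesssim\kappa^{-1},\qquad|w_k(\varphi)+w_{k-1}(\varphi)|\lesssim\kappa^{-2}.\tag{6.8}$$
All these vectors have $O(\kappa)$ nonzero entries and vanish near both ends. In particular, $\sum_k\varepsilon_k=\sum_kw_k(\Phi)=0$.

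**Lemma 6.2.** *Let $q\ge2$. There are constants $\delta$ and $C_1$ with the following property. If $C_1a\le\kappa\le\min(a^q,K)$, then there is a matrix $A\in\mathcal P_\kappa$ of the form (3.1) such that, whenever $\ell\ge a/\delta$,*
$$[d]:=\frac1a\sum_{k\in U}|d_k|\gtrsim\kappa^{1/2}a^{q-1/2}.$$
*Here $U$ is the set of indices within $2a$ of $1$, $k_0$ or $K$.*

*Proof.* We choose $\delta\le1/10$ small and then $C_1$ large in terms of $\delta$. The hypothesis forces $a^{q-1}\ge C_1$, so $a$ and $\kappa$ are large. Until the final conclusion, implied constants do not depend on $\delta$.

Let $J=\{k:|k-k_0|\le\delta\kappa\}$ and use (3.1) with
$$\mu=\varepsilon+\kappa^{-1}\mathbf 1_J.$$
For large $C_1$, the support of $\varepsilon$ lies in $J$, and
$$\delta\kappa\le|J|\le3\delta\kappa,\qquad\|\varepsilon\|_1\le\delta,\qquad\|\mu\|_1\le4\delta,\qquad\|\mu\|_2^2\le3/(\delta\kappa).$$
Once $\delta$ is fixed, Proposition 3.3 gives $A\in\mathcal P_\kappa$.

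We have $r_k(b)=2-(-1)^k\mu_k$. For any $\theta$, we also have $2\sum z_k=\sum w_k+z_1+z_{K-q}$ and $\|z\|_2\le\kappa\|\theta\|_A$. Therefore
$$\theta^TAb=\Big(2+\frac1{2\kappa^2}\Big)\sum_kw_k-2\sum_k\mu_kv_k+O\{(\delta\kappa)^{-1/2}\|\theta\|_A\}.\tag{6.9}$$

*Step 1: a lower bound on $F$.* Since
$$r(\Phi)=w(\varphi)-\kappa^{-1}\mathbf 1_J-\mu\,v(\psi),$$
(6.7) and (6.8) give $\|\Phi\|_A^2\lesssim1/\kappa$. Since $\kappa\le a^q$ and $\eta\ge a^{2q}/\delta$,
$$\|\Phi\|_2^2\lesssim\kappa+a^{2q}/(\delta\kappa)\lesssim\eta/\kappa.$$
Moreover, $\sum\mu_kv_k(\Phi)=|J|/\kappa+O\{1/(\delta\kappa)\}$. So (6.9) gives $|\Phi^TAb|\ge\delta$ for large $C_1$. By (6.6),
$$F\gtrsim\delta^2\kappa.\tag{6.10}$$

*Step 2: an upper bound on $\theta^TAb$.* We claim that, for every $\theta$,
$$|\theta^TAb|\lesssim\kappa^{1/2}a^{1/2-q}[\theta]+\delta^{3/2}\kappa^{1/2}\|\theta\|_A.\tag{6.11}$$
The remainder in (6.9) satisfies this bound when $C_1$ is large.

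For the first sum, recall that $w=\Delta_qu$ with $u_k=\theta_k+\theta_{k+1}$, and note that $w=r$ near both ends. Lemma A.4 gives
$$\Big|\sum_kw_k\Big|\lesssim a^{1-q}[\theta]+a^{1/2}\|\theta\|_A.$$
This satisfies (6.11) when $a\le\delta^3\kappa$.

For the second sum, let $V=\max_{k\in J}|v_k|$, so that $|\sum\mu_kv_k|\le4\delta V$. The oscillation of $v$ on $J$ is at most
$$\sum_{k\in J}|w_k|\le|J|^{1/2}\|r\|_2+4\delta V.$$
Consequently,
$$\Big|\sum_k\varepsilon_k^2v_k\Big|\ge\|\varepsilon\|_2^2\big\{(1-4\delta)V-|J|^{1/2}\|r\|_2\big\}.$$
On $J$ we also have $\varepsilon v=w-r-v/\kappa$. As $\|\varepsilon\|_1/\kappa\le\delta\|\varepsilon\|_2^2$, it follows that
$$\Big|\sum_k\varepsilon_k^2v_k\Big|\le|\varepsilon^Tw|+\|\varepsilon\|_2\|r\|_2+\delta\|\varepsilon\|_2^2V.$$
By summation by parts and (6.7),
$$|\varepsilon^Tw|=|(\Delta_q^T\varepsilon)^Tu|\lesssim(\delta\kappa)^{-1/2}a^{1/2-q}[\theta].$$
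Combining the last three displays, with $1-5\delta\ge1/2$, gives
$$V\lesssim\kappa^{1/2}a^{1/2-q}[\theta]+(\delta\kappa)^{1/2}\|\theta\|_A.$$
This proves (6.11).

*Step 3: conclusion.* Take $\theta=d$ in (6.11). By (6.6) and (6.10),
$$F\le C\kappa^{1/2}a^{1/2-q}[d]+C\delta^{3/2}(\kappa F)^{1/2}\le C\kappa^{1/2}a^{1/2-q}[d]+C'\delta^{1/2}F.$$
Fix $\delta$ with $C'\delta^{1/2}\le1/2$. Using (6.10) again, $[d]\gtrsim\delta^2\kappa^{1/2}a^{q-1/2}$. □

**Lemma 6.3.** *Let $q\ge1$. There is a constant $C_2$ with the following property. If $C_2\le a\le K/C_2$ and $a^q\le K$, then there is $\tilde A\in\mathcal A$, with $\tilde A_{jk}=0$ for $|j-k|>q+1$, such that for $f=1$ and all $\ell\ge C_2a$,*
$$\|b_\lambda\|\gtrsim h^qa^{q-1/2}\min(a^{3q},K)^{1/2}.$$

*Proof.* Construct $\Phi$ with $\kappa=a^q$ and $\delta=1$. Then $\|\Phi\|_2^2\lesssim\kappa$ and $\|\Phi\|_{\max}\asymp(\kappa/a)^{1/2}$. The lower bound holds because $\varphi$ is positive at $k_0$ or $k_0+1$.

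On the support of $\varepsilon$ we have $v_k(\Phi)\in[1/2,2]$. Set $\mu_k=\varepsilon_k/v_k(\Phi)$ there and $\mu_k=0$ elsewhere. Then $\|\mu\|_2^2\le4/\kappa$, $r(\Phi)=w(\varphi)$ and $\mu\,r(\Phi)=0$.

Let $A=\Delta_q^TW\Delta_q$ be given by (3.1). With $r_k=0$ outside its range,
$$(Wz)_k=r_k+r_{k-1}-(-1)^k\mu_kr_k+\kappa^{-2}z_k.$$
So (6.7) and (6.8) give
$$\|z(\Phi)\|_{\max}\lesssim1,\qquad\|r(\Phi)\|_{\max}\lesssim\kappa^{-1},\qquad\|Wz(\Phi)\|_{\max}\lesssim\kappa^{-2}.\tag{6.12}$$
Define
$$Q=\min\{\kappa^2,(K\kappa)^{1/2}\}\le K,\qquad T=I+h^qQ\operatorname{diag}(\Phi),\qquad\tilde A=TAT.$$
The entries of $T-I$ are $O\{(a/K)^{q-1/2}\}$. For large $C_2$, Proposition 3.3 shows that $\tilde A$ satisfies Assumptions 2 and 4, with constants independent of $C_2$.

Let $\beta$ be as in Assumption 3. By (6.7), $h^j\|\Delta_{q-j}\Phi\|_{\max}\lesssim h$ for $1\le j\le q$. The Leibniz rule gives $z_k(\beta\Phi)=\beta_kz_k(\Phi)+O(h)$, and only $O(\kappa)$ of these entries are nonzero. Neighboring entries of $\beta$ differ by at most $h$, so (6.12) yields
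$$\|\beta\Phi\|_A\lesssim\kappa^{-1/2}+h\kappa^{1/2}\lesssim\kappa^{-1/2},\qquad\|A(\beta\Phi)\|_{\max}\lesssim\kappa^{-2}+h.$$
Since $T\beta=\beta+h^qQ\,\beta\Phi$, the choice of $Q$ gives $\|\beta\|_{\tilde A}\lesssim h^qK^{1/2}$ and $\|\tilde A\beta\|_{\max}\lesssim h^q$. Thus $\tilde A\in\mathcal A$.

Now let $R=(\Gamma+\eta\tilde A)^{-1}$ and $\tilde\Phi=T^{-1}\Phi$. We have $\mathbf 1=T^{-1}\mathbf 1+h^qQ\tilde\Phi$ and $\tilde AT^{-1}\mathbf 1=0$. Hence
$$\eta R\tilde A\mathbf 1=h^qQ(\tilde\Phi-R\Gamma\tilde\Phi).$$
By Assumption 4, $\|R\Gamma\tilde\Phi\|_{\max}\lesssim(\kappa/\ell)^{1/2}$, whereas $\|\tilde\Phi\|_{\max}\gtrsim(\kappa/a)^{1/2}$. For large $C_2$ we obtain $\|b_\lambda\|\gtrsim h^qQ(\kappa/a)^{1/2}$, which is the stated bound. □

*Proof of Theorem 4.2.* Let $\ell_0$ be the value of $\ell$ at $\lambda_0$, and let $C$ be a large constant.

(a) If $\min(\kappa,\ell_0^q,K)\le C\ell_0$, take $A=D\in\mathcal P_1$, put $\kappa'=1$ and use Lemma 6.1. Otherwise $q\ge2$. Put $a=\delta\ell_0$ and $\kappa'=\min(\kappa,a^q,K)$. Then $\kappa'\ge\delta^qC\ell_0\ge C_1a$. Lemma 6.2 provides $A\in\mathcal P_{\kappa'}\subset\mathcal P_\kappa$.

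In both cases, for all $\lambda\ge\lambda_0$,
$$\|b_\lambda\|\gtrsim\min(\lambda_0K^q,\lambda_0^{1/2})\max(1,\kappa'/\ell_0)^{1/2}\asymp B_\kappa(\lambda_0).$$
For these $\lambda$, (2.2) and Proposition 3.2 give
$$\|\mathbb E\hat f_\lambda-f-b_\lambda\|\lesssim h^q\max(1,\kappa'/\ell_0)^{1/2}.\tag{6.13}$$
When $\ell_0$ is large, this is smaller than the preceding bound by a factor of order $\ell_0^{-q}$. The claim about the total bias follows.

(b) Put $a=\ell_0/C_2$. If $a<C_2$ or $a^q>K$, then $B(\lambda_0)\lesssim B_\infty(\lambda_0)$ and part (a) applies. Otherwise Lemma 6.3 applies, and (4.1) gives the claim. In that case $f=s_f=1$, so the total bias equals $b_\lambda$. □

### 6.3. Proofs for Section 5

The covariance matrix of $\hat\theta$ is $\sigma^2(nh)^{-1}R\Gamma R$. By Assumptions 1 and 4,
$$\operatorname{var}(\hat\theta_k)\asymp(nh_e)^{-1}.\tag{6.14}$$

*Proof of Theorem 5.1.* Let $j=3q-1$ for $\mathcal A$ and $j=q-1$ for $\mathcal P_\infty$, so that $2\alpha=j/(2q+1+j)$. If $\lambda=t^{2q}$ with $t\ge1/K$, the relevant bound $B$ or $B_\infty$ is of order $t^q\min\{(Kt)^j,1/t\}^{1/2}$. This expression and $\{\log n/(nt)\}^{1/2}$ both equal $\rho_n$ at
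$$t_n=\max\big\{K_*^{-1}(K/K_*)^{-2\alpha},\ (\log n/n)^{1/(2q)}\big\}\in[1/K,1/K_*].$$
Part (a) follows with $\lambda=t_n^{2q}$ from Theorem 4.1, (6.14) and the Gaussian maximal inequality.

For (b), take $A$ and $f$ from Theorem 4.2 with $\lambda_0=(Mt_n)^{2q}$, where $M$ is a large constant. The derivative of $R$ in $\lambda$ has operator norm $O(K^{2q})$. So on the event $\max_i|e_i|\le n$, both $\hat\theta$ and its mean are Lipschitz in $\lambda$, with a constant polynomial in $n$. It therefore suffices to treat a grid of polynomially many values of $\lambda$.

*Case $\lambda\ge\lambda_0$.* The bias is at least $c\rho_n$, with $c$ independent of $M$. By (6.14) and a union bound, with probability tending to one,
$$\|\hat f_\lambda-\mathbb E\hat f_\lambda\|\le CM^{-1/2}\rho_n$$
at all these grid points. Fix $M$ so that $CM^{-1/2}\le c/2$.

*Case $\lambda<\lambda_0$.* Since $(R\Gamma R)^2\lesssim R\Gamma R$, the squared correlations of any $\hat\theta_k$ with all the coordinates of $\hat\theta$ sum to $O(\ell)$. For any $\nu$, at most $O(\ell\nu^2)$ of these correlations exceed $1/(2\nu)$ in absolute value. We can thus select greedily $\nu\asymp(K/\ell)^{1/3}$ coordinates whose correlation matrix is at least $I/2$. Here $K/\ell\gtrsim K_*$, so $\nu$ exceeds a positive power of $n$.

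After standardization, these coordinates are distributed as $2^{-1/2}Z$ plus an independent vector, with $Z\sim N(0,I_\nu)$. Shifting $Z_i$ cannot increase the probability that it lies in a symmetric interval. Hence, for any deterministic $\beta'$ and a small constant $c'$,
$$\mathbb P\Big\{\|\hat\theta-\beta'\|_{\max}\le c'\Big(\frac{\log n}{nh_e}\Big)^{1/2}\Big\}\le\mathbb P\{|Z_1|\le(\log\nu)^{1/2}\}^\nu\le\exp(-\nu^{1/3}).$$

Let $\beta'$ be the coefficient vector of a best uniform spline approximation to $f$. Then $\|\hat\theta-\beta'\|_{\max}\lesssim\|\hat f_\lambda-f\|$. Since $h_e\lesssim t_n$, a union bound over the grid finishes the proof. □

*Proof of Theorem 5.2.* Let $t=n^{-1/(2q_s+1)}$ and $\lambda_0=t^{2q}$. Then $t\ge n^{-1/(2q)}$. So $\ell_0\asymp Kt$ satisfies $\ell_0^q\gtrsim K$ and $K/\ell_0\to\infty$.

For the upper bound take $\lambda=\lambda_0$. Since $\|\eta RA\beta\|_\Gamma^2\le\eta\|\beta\|_A^2$ and $R\lesssim I$, the bias is $O(t^q)$ in $L_2$. By Theorem 4.1 it is $O(t^{q-1/2})$ in $L_\infty$. Hence it is $O(t^{q_s})$ in $L_s$. By (6.14), the stochastic part has expected norm $O\{(nt)^{-1/2}\}=O(t^{q_s})$.

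For the lower bound take $f=x^q/q!$ and the matrix of Lemma 6.2, with $a=\delta\ell_0$ and $\kappa=\min(a^q,K)\asymp K$. If $\lambda\ge\lambda_0$, Hölder's inequality gives
$$\|b_\lambda\|_{L_s}\gtrsim h^{q+1/s}a^{1/s}[d]\gtrsim t^{q_s}.$$
The remainder (6.13) is $O(K^{-1}t^{q-1/2})=o(t^{q_s})$. If $\lambda<\lambda_0$, then (6.14) gives
$$2\,\mathbb E\|\hat f_\lambda-f\|_{L_s}\ge\mathbb E\|\hat f_\lambda-\mathbb E\hat f_\lambda\|_{L_1}\gtrsim(nt)^{-1/2}=t^{q_s}.\qquad\square$$

## Appendix A: Technical lemmas

**Lemma A.1.** *For $x\in\mathbb R^a$ with $a>q$ and $0\le j\le q$,*
$$a^j\|\Delta_jx\|_2\lesssim\|x\|_2+a^q\|\Delta_qx\|_2,\tag{A.1}$$
$$a\|x\|_{\max}^2\le\|x\|_2^2+2a\|x\|_2\|\Delta_1x\|_2\lesssim\|x\|_2^2+a^{2q}\|\Delta_qx\|_2^2.\tag{A.2}$$

*Proof.* Let $\pi$ be the polynomial sequence of degree below $q$ that agrees with the first $q$ entries of $x$. Repeated summation gives $a^j\|\Delta_j(x-\pi)\|_2\le a^q\|\Delta_qx\|_2$. Equivalence of norms on polynomials gives $a^j\|\Delta_j\pi\|_2\lesssim\|\pi\|_2$. These imply (A.1).

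For (A.2), telescoping gives $x_k^2-x_i^2\le2\|x\|_2\|\Delta_1x\|_2$. Sum this over $i$ and apply (A.1) with $j=1$. □

**Lemma A.2.** *Let $H$ be symmetric with bounded bandwidth and bounded entries. Let $\omega$ be a positive vector with $|\log(\omega_{j+1}/\omega_j)|\le\tau\le1$. Then*
$$|(\omega^2x)^THx-(\omega x)^TH(\omega x)|\lesssim\tau^2\|\omega x\|_2^2,\qquad\|\omega Hx-H(\omega x)\|_2\lesssim\tau\|\omega x\|_2.$$

*Proof.* The first difference equals $\frac12\sum_{i,j}H_{ij}(\omega_i-\omega_j)^2x_ix_j$, a discrete form of the IMS localization formula [4]. The $i$th entry of the second is $\sum_jH_{ij}(\omega_i-\omega_j)x_j$. Within the band, $|\omega_i-\omega_j|\lesssim\tau\min(\omega_i,\omega_j)$. □

**Lemma A.3.** *Let $A\ge0$ have bounded bandwidth and bounded entries, and let it vanish on $\ker\Delta_q$. Then $A=\Delta_q^TW\Delta_q$, where $W\ge0$ also has bounded bandwidth and bounded entries. If $A\ge\kappa^{-2}D$, then $W\ge\kappa^{-2}I$.*

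*Proof.* As $\Delta_q$ is onto, a symmetric $W$ exists and satisfies the matrix inequalities. The $k$th unit vector has a preimage $\pi_k^-$ under $\Delta_q$ supported on indices at most $k$, and a preimage $\pi_k^+$ supported on indices at least $k+q$. Both are discrete truncated powers, so their entries are bounded at bounded distance from $k$.

For $j\le k$ we have $W_{jk}=(\pi_j^-)^TA\pi_k^+$. This vanishes when $k-j$ exceeds the bandwidth of $A$. Otherwise it is a sum of boundedly many bounded terms. □

**Lemma A.4.** *Let $x\in\mathbb R^{K'}$ and $8(q+1)\le a\le K'/3$. Let $U_0$ be the set of indices within $a$ of either end. Then*
$$\Big|\sum_k(\Delta_qx)_k\Big|\lesssim a^{-q}\sum_{k\in U_0}|x_k|+a^{1/2}\Big\{\sum_{k\in U_0,\ k\le K'-q}(\Delta_qx)_k^2\Big\}^{1/2}.$$

*Proof.* Let $\zeta_k=1-\chi(k/a)-\chi\{(K'-k)/a\}$. The sum equals $(\Delta_q^T\zeta)^Tx+(\mathbf 1-\zeta)^T\Delta_qx$. Both $\Delta_q^T\zeta$ and $\mathbf 1-\zeta$ are supported in $U_0$. Their entries are $O(a^{-q})$ and $O(1)$, respectively. □
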